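# Beyond Reflection: How Much Padding an Equivariant Spectral Hypergraph Layer Needs

Claude

*Autonomous unpublished manuscript*

## Abstract

The T-Spectral hypergraph layer exists in two versions. Without padding, its sum readout reduces it to a weighted clique expansion. When each tube axis is reflected from length $N$ to $2N+1$, the layer stays permutation equivariant and keeps higher-order structure. We ask how much of this padding is necessary. We allow any fixed linear readout of the cyclic t-product, and any linear padding applied alike to every tube axis of both inputs. Let $M$ be the order of the hypergraph, and let $N\ge 2M$. For $M\in\{3,4\}$, and at every order for readouts that factor over the tube axes, the shortest length at which an equivariant layer escapes the clique expansion is exactly $2N-4$. For arbitrary readouts and all orders $M=o(N)$, paddings that copy entries and insert zeros need length $(2-o(1))N$. If only zeros are inserted, no constant factor suffices. At each fixed order, the optimal overhead is then governed by the density of sets without three-term arithmetic progressions, and lies between $\exp((\log N)^{1/6-o(1)})$ and $\exp(O(\sqrt{\log N}))$.

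## 1 Introduction

Reflection padding lets the T-Spectral layer respect node relabelling while seeing more than pairs of nodes. We show why it has to double the tube. The layer (Wang et al., 2025) convolves an order-$M$ adjacency tensor on $N$ nodes with a feature tensor along $M-2$ *tube axes*, and then pools the output slices. Anonymous (2026) analysed two versions. The *released* layer has tubes of length $N$ and collapses to a weighted clique expansion. At $M=3$ and $N\ge5$, no equivariant reweighting of its slices prevents this. The *printed* layer reflects each tube to length $2N+1$. It is equivariant and does not collapse.

These results leave every length between $N$ and $2N+1$ undecided. The difference is substantial, because tubes of length $L$ produce $L^{M-2}$ slices. One might hope that a few extra slots would suffice, or that ordinary zero padding, which removes the wrap-around, would work as well as reflection.

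The first obstruction is a sign. If $f_\pm$ and $g_\pm$ are the even and odd parts of two real tubes, their cyclic convolution satisfies

$$(f*g)_0=\langle f_+,g_+\rangle-\langle f_-,g_-\rangle .$$

No weighting of the outputs is definite on much more than half of the dimensions. At $M=3$, however, an equivariant layer that does not collapse needs a form that is definite on $N-1$ dimensions. At higher orders the readout is no longer bilinear, and further arguments are needed. Throughout, one padding acts on all tube axes of both inputs, and the readout is fixed and linear. Our contributions are:

1. **An exact threshold** (§3). For arbitrary real paddings of length at most $2N-5$, every equivariant layer collapses. We prove this at $M=3$, at $M=4$ with $N\ge6$, and for product readouts at every order with $N\ge2M$. Length $2N-4$ suffices to reproduce the printed layer.

2. **A lower bound for every readout** (§4). Suppose the padding only copies entries and inserts zeros, and $M=o(N)$. An equivariant layer that does not collapse then needs length $(2-o(1))N$. The unpadded case of the argument proves Conjecture 1 of Anonymous (2026) for $N\ge6(M-2)$.

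3. **Zero padding and Roth's problem** (§5). At each fixed order, the shortest useful zero padding is superlinear in $N$. Improving the exponent $1/6$ in our bound is equivalent to improving it for progression-free sets of integers.

## 2 Background: padded T-Spectral layers

**Hypergraphs and tensors.** Fix $3\le M\le N$, and put $T=M-2$ and $V=\{1,\dots,N\}$. A hypergraph of order $M$ is a family of subsets of $V$ with sizes between $2$ and $M$, at least one of which has size $M$. Its adjacency tensor $A$ (Banerjee et al., 2017) is indexed by $\tau\in V^M$. If the set of entries of $\tau$ is a hyperedge $e$, then $A[\tau]=\mu_{|e|}$. Otherwise $A[\tau]=0$. We use only that the constants $\mu_c$ are positive.

Channels are processed separately, so we take one feature vector $x\in\mathbb R^N$. Its interaction signal is $x_jx_{k_1}\cdots x_{k_T}$. We write $S_x=\sum_ax_a$ and $\bar A[i,j]=\sum_{a\in V^T}A[i,j,a]$. The indicator vectors of a node $a$ and of a set $f$ are $\mathbf 1_a$ and $\mathbf 1_f$.

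**Paddings.** A *padding* of length $L$ is a matrix $E\in\mathbb R^{L\times N}$ whose rows, or *slots*, are indexed by $\mathbb Z_L$. Its columns are $E_a$.

- It is a *copy padding* if its entries are $0$ or $1$ and each row contains at most one $1$. Reflection, replication and periodic extension are examples.
- It is a *zero padding* if, in addition, each column contains exactly one $1$.

**The layer.** Apply $E$ to every tube axis of the tensor and of the signal, and take the t-product (Kilmer and Martin, 2011). A *readout* $w\in\mathbb R^{\mathbb Z_L^T}$ weights the resulting slices. With $*$ denoting convolution on $\mathbb Z_L$, the output at node $i$ is

$$Z[i]=\sum_{j\in V}\sum_{a\in V^T}A[i,j,a]\,x_j\sum_{k\in\mathbb Z_L^T}w_k\prod_{r=1}^T(E_{a_r}*Ex)_{k_r}.\tag{1}$$

The readout is a *product* if $w=w_1\otimes\dots\otimes w_T$. This includes cropping each axis to a window and summing.

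**Definition 1.** The layer is *equivariant* if, on every hypergraph of order $M$, relabelling the nodes and features relabels $Z$ in the same way. It *collapses* if there is a constant $\beta$ such that $Z=\beta S_x^T\bar Ax$ on every such hypergraph.

A collapsing layer is a multiple of the released one, so it inherits the Pasch limit of Anonymous (2026, Theorem 3). Since (1) is polynomial in $x$, restricting to nonnegative features changes neither property. Dividing each output row by the node's degree does not change them either, provided that $\bar A$ is normalised likewise.

**The kernel.** Define

$$K(u,x)=p(Eu*Ex),\qquad p(z)=\sum_k w_k\,z_{k_1}\cdots z_{k_T}.\tag{2}$$

The released layer has $E=I$, $w\equiv1$ and kernel $(S_uS_x)^T$. The printed layer has $Ev=[0,v,\operatorname{reverse}(v)]$, and $w$ is $2^{-T}$ times the indicator of $\{1,\dots,N\}^T$. Its kernel is

$$K_{\rm pr}(u,x)=\big(S_uS_x-\tfrac12\langle u,x\rangle\big)^T,\tag{3}$$

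which restates equation (12) of Anonymous (2026). Hypergraphs probe a kernel exactly on the Boolean cube.

**Proposition 1 (Kernel criterion).** *The layer is equivariant if and only if*

$$K(\pi u,\pi x)=K(u,x)\quad\text{for all permutations }\pi,\ u\in\{0,1\}^N,\ x\in\mathbb R^N.\tag{4}$$

*It collapses if and only if, for some $\beta$, we have $K(u,x)=\beta(S_uS_x)^T$ for all such $u$ and $x$.*

*Proof.* Let $D(u,x)=\sum_{a\in V^T}u_{a_1}\cdots u_{a_T}d_a(x)$, with each $d_a$ homogeneous of degree $T$. Put $Z_D[i]=\sum_{j,a}A[i,j,a]x_jd_a(x)$. Since $A$ is symmetric, $Z_D$ depends only on $D$, and $Z=Z_K$. We claim that $Z_D=0$ on all hypergraphs if and only if $D(\mathbf 1_f,\cdot)=0$ for all $f\subseteq V$. The two assertions follow by taking $D=K(\pi u,\pi x)-K(u,x)$ and $D=K-\beta(S_uS_x)^T$.

Let $R_e[i]$ be the sum of $x_jd_a(x)$ over those $(j,a)$ for which the entries of $(i,j,a)$ form the set $e$. Then $Z_D[i]$ is the sum of $\mu_{|e|}R_e[i]$ over the hyperedges, and

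$$\sum_{e\subseteq f}R_e[i]=\Big(\sum_{j\in f}x_j\Big)D(\mathbf 1_f,x)\qquad(i\in f).\tag{5}$$

If $D$ vanishes on the cube, induction on $|f|$ gives $R_f=0$ for every $f$.

Conversely, suppose that $Z_D=0$ on all hypergraphs. A single hyperedge gives $R_e=0$ for $|e|=M$. Adding a second hyperedge gives $R_e=0$ for $2\le|e|<M$, and larger sets contribute nothing. The left side of (5) is therefore $x_iD(\mathbf 1_i,x)$. For $f=V$, the right side is then divisible by every $x_i$. It has degree at most $T+1<N$, so it is zero. Hence $D(\mathbf 1_i,\cdot)=0$ for all $i$, and (5) gives $D(\mathbf 1_f,\cdot)=0$ for all $f$. □

In particular, (3) is equivariant and does not collapse, because $K_{\rm pr}(\mathbf 1_1,x)=(S_x-x_1/2)^T$.

## 3 The exact threshold for linear paddings

### 3.1 Half of the tube has the wrong sign

For $c\in\mathbb R^L$, define the symmetric bilinear form $Q_c(u,x)=\langle c,Eu*Ex\rangle$. We identify it with its quadratic form $Q_c(x,x)$. These forms make up a space $\mathcal W$ of dimension at most $L$.

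**Lemma 1 (Signature).** *If $Q_c$ is positive definite on a subspace of dimension $n$, then $n\le\lfloor L/2\rfloor+1$. If also $\sum_kc_k\le0$, then $n\le\lfloor L/2\rfloor$.*

*Proof.* Let $\ell_\omega(x)$ be the discrete Fourier coefficient of $Ex$ at frequency $\omega$. Parseval's identity gives

$$Q_c(x,x)=\frac1L\sum_\omega\overline{\hat c(\omega)}\,\ell_\omega(x)^2 .$$

A conjugate pair $\omega\ne-\omega$ contributes the real part of the square of a complex linear form, which is a difference of two real squares. A frequency with $\omega=-\omega$ contributes a real multiple of one real square.

There are $\lfloor L/2\rfloor+1$ classes $\{\omega,-\omega\}$, and each supplies at most one positive square. The class $\{0\}$ supplies none when $\hat c(0)=\sum_kc_k\le0$. On the common kernel of the positive squares, $Q_c$ is nonpositive. □

For $\alpha\ne0$, the form $\alpha\langle u,x\rangle+\beta S_uS_x$ is definite on the hyperplane $\mathbf 1^\perp$. Applying Lemma 1 to it or to its negative gives

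$$\alpha\langle u,x\rangle+\beta S_uS_x\in\mathcal W,\quad\alpha\ne0\qquad\Longrightarrow\qquad L\ge2N-4.\tag{6}$$

### 3.2 The threshold

**Theorem 1 (Length $2N-4$).**

*(a) Let $E$ be any real padding of length $L\le2N-5$. An equivariant layer collapses in each of the following cases:*

- *(i) $M=3$;*
- *(ii) $M=4$ and $N\ge6$;*
- *(iii) $w$ is a product and $N\ge2M$.*

*(b) For $N\ge\max(M,4)$, some padding of length $2N-4$ computes the printed layer, using a product readout supported on one slice.*

*Proof of (a)(i).* Here $K=Q_w$ is bilinear. By (4), its matrix has one diagonal value and one off-diagonal value. Thus $K=\alpha\langle u,x\rangle+\beta S_uS_x$, and (6) forces $\alpha=0$. □

Cases (iii) and (ii) are proved in Appendices A and B.

*Proof of (b).* For $L=2N-4$, the even vectors on $\mathbb Z_L$ form a space of dimension $N-1$, and the odd vectors form one of dimension $N-3\ge1$. Let $E$ map $\mathbf 1^\perp$ isometrically onto the even vectors. Let it map $\mathbf 1$ to an odd vector of squared norm $2N^2-N$. Then

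$$(Eu*Ex)_0=\Big(\langle u,x\rangle-\frac{S_uS_x}{N}\Big)-\frac{2N^2-N}{N^2}S_uS_x=\langle u,x\rangle-2S_uS_x .$$

Weighting the slice $(0,\dots,0)$ by $(-\frac12)^T$ gives (3). □

Without padding, the condition $L\le2N-5$ reads $N\ge5$. Case (i) thus contains Theorem 2 of Anonymous (2026), with the same hypothesis, and extends it to the largest possible range of lengths. In all three cases, a non-collapsing equivariant layer has at least $(2N-4)^{M-2}$ slices. The printed layer's tube is five slots longer than the optimum.

## 4 Arbitrary readouts at every order

For copy paddings, we can drop the assumption on the readout. The obstruction is now additive.

Start with $M=3$, and store three nodes once each, in slots $0,1,2$. The weight $w_2$ multiplies both the pair formed by the outer nodes and the middle node paired with itself. An off-diagonal entry of $K$ therefore equals a diagonal entry, and equivariance forces collapse. Slots $0,1,3$ in $\mathbb Z_7$ avoid this: the doubles $0,2,6$ are disjoint from the cross sums $1,3,4$.

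At higher orders, a number of parallel progressions proportional to $M$ has the same effect.

**Proposition 2 (Parallel progressions force collapse).** *Let $E$ be any real padding. Suppose there are $t\in\mathbb R^L$ and $6T$ distinct nodes $a_i,b_i,c_i$, for $1\le i\le2T$, such that*

$$E_{b_i}=t*E_{a_i},\qquad E_{c_i}=t*E_{b_i}.$$

*Then every equivariant layer with this padding collapses.*

The proof is in Appendix C.

**Corollary 1.** *If $E=I$ and $N\ge6(M-2)$, every equivariant readout computes a multiple of the sum readout.*

*Proof.* Take three consecutive blocks of $2T$ nodes, and let convolution with $t$ be the shift by $2T$. □

**Progression-free sets.** Let $r_3(m)$ be the largest size of a subset of $\{1,\dots,m\}$ with no nontrivial three-term arithmetic progression. Put $\delta(m)=r_3(m)/m$. Roth (1953) proved that $\delta(m)\to0$. Behrend (1946) and Raghavan (2026, Theorem 1.4) give, respectively, the lower and upper bounds

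$$\exp\big(-O(\sqrt{\log m})\big)\le\delta(m)\le\exp\big(-(\log m)^{1/6-o(1)}\big).\tag{7}$$

**Theorem 2 (Copy paddings).** *Suppose a copy padding of length $L$ admits an equivariant layer that does not collapse. Then every node is stored at least once. For every integer $m\ge1$, the number $n_1$ of nodes stored exactly once satisfies*

$$n_1\le L\,\delta(m)+2Tm^2.\tag{8}$$

*Consequently $L\ge(2N-2Tm^2)/(1+\delta(m))$. If $M=o(N)$, then $L\ge(2-o(1))N$.*

*Proof.* Suppose some column $E_a$ is zero. Then $K$ does not depend on $x_a$. By (4), for $u$ in the cube, $K(u,\cdot)$ depends on no coordinate at all. It is homogeneous of positive degree, so it vanishes and the layer collapses. Thus every node is stored.

Let $\Lambda\subseteq\{0,\dots,L-1\}$ be the set of slots occupied by the nodes stored once. By Proposition 2, with $t$ a shift, $\Lambda$ does not contain $2T$ disjoint three-term progressions with the same difference.

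Cut $\{0,\dots,L-1\}$ into $\lceil L/m\rceil$ intervals of length at most $m$. Call an interval heavy if it contains more than $r_3(m)$ points of $\Lambda$. Each heavy interval contains a progression of $\Lambda$ with difference less than $m/2$; choose one. Each difference is chosen fewer than $2T$ times, so there are at most $Tm$ heavy intervals. Hence

$$n_1\le(L/m+1)\,r_3(m)+Tm^2\le L\delta(m)+2Tm^2 .$$

Counting occupied slots gives $L\ge n_1+2(N-n_1)$, which yields the bound on $L$. For the last assertion, take $m=\lfloor(N/T)^{1/3}\rfloor$ and apply Roth's theorem. □

## 5 Zero padding and Roth's problem

A zero padding stores every node once, so (8) forces the occupied slots to be sparse. Let $L_0(N,M)$ be the least length of a zero padding that admits an equivariant layer that does not collapse.

**Theorem 3 (Zero paddings).**

*(a) Let a zero padding occupy $\Lambda\subseteq\mathbb Z_L$. Suppose that $\lambda+\lambda'=2\lambda''$ has no solution in $\Lambda$ with $\lambda\ne\lambda'$. Then, at every order, a product readout computes the printed layer. At $M=3$, this condition on $\Lambda$ is also necessary for any equivariant layer that does not collapse.*

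*(b) For $N\ge\max(M,4T)$ and every $n$ with $r_3(n)\ge N$,*

$$\frac{N}{2\,\delta\big(\lfloor\sqrt{N/(4T)}\rfloor\big)}\le L_0(N,M)\le2n-1.\tag{9}$$

*Proof.* (a) Let $h$ be the indicator of $\{2\lambda:\lambda\in\Lambda\}$. The condition gives $Q_h(u,x)=\langle u,x\rangle$, while $Q_{\mathbf 1}(u,x)=S_uS_x$. The readout $(\mathbf 1-h/2)^{\otimes T}$ therefore has kernel (3).

At $M=3$, an equivariant kernel is $\alpha\langle u,x\rangle+\beta S_uS_x$. A forbidden solution gives $\beta=w_{\lambda+\lambda'}=w_{2\lambda''}=\alpha+\beta$, so $\alpha=0$.

(b) For the lower bound, use (8) with $n_1=N$ and $m=\lfloor\sqrt{N/(4T)}\rfloor$, so that $2Tm^2\le N/2$. For the upper bound, take a progression-free set of size $N$ in $\{0,\dots,n-1\}$. Sums of two of its elements do not wrap around modulo $2n-1$, so (a) applies. □

**Corollary 2.** *For each fixed $M\ge3$, as $N\to\infty$,*

$$N\exp\big((\log N)^{1/6-o(1)}\big)\le L_0(N,M)\le N\exp\big(O(\sqrt{\log N})\big).$$

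*Moreover, for every $\theta>0$,*

$$\log\frac{L_0(N,M)}N=\Omega\big((\log N)^\theta\big)\quad\Longleftrightarrow\quad\log\frac1{\delta(n)}=\Omega\big((\log n)^\theta\big).$$

*Proof.* The bounds follow from (7) and (9). The lower bound in (9) also gives the implication from right to left. For the converse, put $N=r_3(n)$. By (7), $N\ge\sqrt n$ for large $n$, and by (9), $2/\delta(n)\ge L_0(N,M)/N$. □

Thus at a fixed order and for large $N$, padding with zeros to length $2N$, or to any fixed multiple of $N$, leaves every equivariant layer collapsed. This holds wherever the zeros are placed.

## 6 Related work

The closest work is Anonymous (2026). Its proof at $M=3$ combines a Hankel form with the commutant of the permutation matrices, and Theorem 1(a)(i) reuses the commutant step. Its evidence at higher orders is an enumeration for $M\in\{4,5\}$ and $N\le6$, without padding. We know of no earlier lower bound on the padded length. Maron et al. (2019) and Kim et al. (2022) classify equivariant linear layers without a convolutional constraint. Aksoy et al. (2024) and Jiang et al. (2026) study what clique expansions lose.

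Reflection is used in t-product signal processing to obtain real symmetric spectral slices (Peña-Peña et al., 2023; Dong et al., 2026). The even vectors in Theorem 1(b) are those of symmetric convolution (Martucci, 1994). Counting positive squares, as in Lemma 1, is the inertia method familiar from Graham and Pollak (1971).

Progression-free sets are an established way to separate diagonal terms from cross terms (Coppersmith and Winograd, 1990). Lipmaa (2012) uses them to extract an entrywise product from a polynomial product, and the construction in Theorem 3(a) is that device. Our contribution here is the converse for arbitrary readouts at higher orders. The upper bound in (7) builds on Kelley and Meka (2023) and Bloom and Sisask (2023). We use it as a black box.

## 7 Limitations and future work

**Limitations.** We do not settle arbitrary real paddings combined with non-product readouts at $M\ge5$. Corollary 1 covers the conjecture of Anonymous (2026) only for $N\ge6(M-2)$; Theorem 1 adds $M=4$ with $N\ge6$. All our bounds concern one layer with a fixed linear readout. They bound tube length, and do not bound the running time of evaluators that avoid forming tubes.

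The bounds also depend on the form of (1). Reversing only the signal turns convolution into correlation, whose zeroth output is $\langle u,x\rangle$ with no padding. Convolution over $\mathbb Z_2^n$, an instance of the transform-based products of Kernfeld et al. (2015), does the same for $N=2^n$. Flattening the tube axes before reflecting them (Dong et al., 2026) also lies outside (1) when $M\ge4$.

**Future work.** Is $2N-4$ the threshold for all paddings and all readouts once $N$ is large in terms of $M$?

## 8 Conclusion

The collapse of the released layer persists under much longer paddings. For low orders or product readouts, with $N\ge2M$, it persists up to length $2N-5$ and ends at $2N-4$. For copy paddings and $M=o(N)$, reflection has asymptotically optimal length under every fixed linear readout. At fixed order, replacing its second copy by zeros costs an unbounded factor, set by the density of progression-free sets.

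## A Proof of Theorem 1 for product readouts

**The idea.** The kernel is a product of $T$ bilinear forms. A large alternating group cannot permute so few factors, so each factor is itself invariant, and (6) applies to it.

**Lemma 2.** *Let the alternating group on $n\ge5$ letters act linearly on real variables. If it fixes a nonzero product of fewer than $n$ linear forms, then it fixes each form.*

*Proof.* By unique factorisation, the group permutes the lines spanned by the factors. It is simple and has order $n!/2>(n-1)!$, so this action is trivial. It then acts on each line by a character, which is trivial because the group is simple and nonabelian. □

Write $K=Q_1\cdots Q_T$, where now $Q_r=Q_{w_r}\in\mathcal W$. Assume (4) and $N\ge2T+4$. If $K$ vanishes on the cube, the layer collapses with $\beta=0$, so suppose that it does not.

1. *A small nonzero input.* Replace each positive power of $u_a$ in $K$ by $u_a$. The result agrees with $K$ on the cube, is nonzero, and has degree at most $T$ in $u$. An inclusion-minimal monomial in $u$ gives a set $f$ of size $s$, with $1\le s\le T$, such that $K(\mathbf 1_f,\cdot)\ne0$. By (4), this holds for every set of size $s$.

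2. *Off-diagonal entries are constant.* Fix a set $f$ of size $s$. The alternating group on $V\setminus f$ fixes $\prod_rQ_r(\mathbf 1_f,\cdot)$, and $N-s\ge T+4$. By Lemma 2, $Q_r(\mathbf 1_f,\mathbf 1_m)$ is the same for all $m\notin f$.

   Now fix $m\ne m'$. The function $a\mapsto Q_r(\mathbf 1_a,\mathbf 1_m-\mathbf 1_{m'})$ sums to zero on every $s$-subset of $V\setminus\{m,m'\}$. Since $1\le s<N-2$, exchanging one element shows that it is constant there, and hence zero. Each row of $Q_r$ is thus constant off the diagonal. As $Q_r$ is symmetric,

$$Q_r(u,x)=\beta_rS_uS_x+\sum_ad_{r,a}u_ax_a$$

   for some $\beta_r\in\mathbb R$ and $d_r\in\mathbb R^N$.

3. *Diagonal entries are constant.* Put $F(z,y)=\prod_r(\beta_rz+\langle d_r,y\rangle)$. This polynomial is nonzero, because no $Q_r$ is zero. For each node $m$,

$$K(\mathbf 1-\mathbf 1_m,x)=F\big((N-1)S_x,\ x-x_m\mathbf 1_m\big).$$

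   As $x$ varies, the arguments on the right range over all $(z,y)$ with $y_m=0$. By (4), $F(z,\pi y)-F(z,y)$ therefore vanishes whenever a coordinate of $y$ is zero. It is divisible by $y_1\cdots y_N$ and has degree at most $T<N$, so it is zero. Lemma 2 now gives $d_r=\alpha_r\mathbf 1$ for every $r$.

4. *Signature.* Each $Q_r=\alpha_r\langle u,x\rangle+\beta_rS_uS_x$ lies in $\mathcal W$. Since $L\le2N-5$, (6) gives $\alpha_r=0$. Hence $K=(\prod_r\beta_r)(S_uS_x)^T$. ∎

## B Proof of Theorem 1 at $M=4$

**The idea.** Expanding $K$ around $u=x$ produces a subspace of $\mathcal W$ that is stable under relabelling. A short tube has no such subspace other than the multiples of $S_x^2$.

**Lemma 3.** *Let $N\ge6$ and $L\le2N-5$. Every permutation-stable subspace of $\mathcal W$ consists of multiples of $S_x^2$.*

*Proof.* By complete reducibility, it suffices to treat an irreducible subspace. By Young's rule (Sagan, 2001), the quadratic forms on $\mathbb R^N$ decompose into two trivial representations, two copies of the standard representation $\mathbf 1^\perp$, and one irreducible representation of dimension $N(N-3)/2$. The last has dimension greater than $2N-5$, so it does not fit in $\mathcal W$. A trivial subspace is spanned by some $\alpha\|x\|^2+\beta S_x^2$, and (6) gives $\alpha=0$.

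The standard representation is absolutely irreducible. Any copy of it therefore consists of the forms

$$q_d(x)=\gamma\sum_ad_ax_a^2+\eta\,S_x\langle d,x\rangle,\qquad d\in\mathbf 1^\perp,$$

for a fixed pair $(\gamma,\eta)\ne(0,0)$. Suppose they lie in $\mathcal W$, and choose a linear map $d\mapsto c(d)$ with $Q_{c(d)}=q_d$.

*Case $\gamma\ne0$.* Scale so that $\gamma=1$. The vectors $d^{(a)}=\mathbf 1-N\mathbf 1_a$ sum to zero. For some $a$, therefore, $\sum_kc(d^{(a)})_k\le0$. On the $(N-2)$-dimensional space $\{x:x_a=0,\ S_x=0\}$, the form $q_{d^{(a)}}$ equals $\|x\|^2$. Lemma 1 gives $N-2\le\lfloor L/2\rfloor\le N-3$, a contradiction.

*Case $\gamma=0$.* Let $\mathcal U$ be the span of the vectors $Ey*Ev$ with $y,v\in\mathbf 1^\perp$. Every $q_d$ vanishes on $\mathbf 1^\perp$. Thus $\mathcal U$ is orthogonal to the $(N-1)$-dimensional space of the vectors $c(d)$.

For $v\in\mathbf 1^\perp$ we have $Q_{c(v)}(v,\mathbf 1)=\frac12\eta N\|v\|^2$, so $E$ is injective on $\mathbf 1^\perp$. Choose $y\in\mathbf 1^\perp$ with $\ell_\omega(y)\ne0$ for every $\omega$ such that $\ell_\omega$ is not identically zero on $\mathbf 1^\perp$. Then $v\mapsto Ey*Ev$ is injective on $\mathbf 1^\perp$, so $\dim\mathcal U\ge N-1$. This gives $L\ge2N-2$, a contradiction. □

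**Conclusion.** Let $T=2$ and assume (4). A quadratic form in $u$ that vanishes on the cube is zero, so (4) holds for all real $u$. Write $p(z)=B(z,z)$ with $B$ symmetric and bilinear, and put

$$G(y,v)=B(Ey*Ey,\ Ev*Ev).$$

Since $E(y+v)*E(y-v)=Ey*Ey-Ev*Ev$, we have

$$K(y+v,y-v)=G(y,y)-2G(y,v)+G(v,v).\tag{10}$$

Comparing the parts of degree two in $v$ shows that $G(\pi y,\pi v)=G(y,v)$. The forms $G(y,\cdot)$ belong to $\mathcal W$, so they span a permutation-stable subspace of it.

By Lemma 3, $G(y,v)=g(y)S_v^2$ for some function $g$. The symmetry of $G$ gives $g(y)=\beta S_y^2$. Then (10) becomes $\beta(S_y^2-S_v^2)^2$, which says that $K(u,x)=\beta(S_uS_x)^2$. ∎

## C Proof of Proposition 2

**The idea.** The kernel depends only on $Eu*Ex$, so a factor can be moved from one argument to the other. Moving $t$ shows that $K$ ignores the overlap of $u$ and $x$. Moving $1+t$ then shows that it ignores every power sum of $x$ except the first.

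**Three identities.** Put $k=2T$. For $r,r',r''\in\mathbb R^k$, let $[r|r'|r'']\in\mathbb R^N$ carry these vectors on the nodes $a_i$, $b_i$ and $c_i$ respectively, and be zero elsewhere. Let $\rho(r)=\sum_ir_iE_{a_i}$, and write convolution as multiplication. Then

$$E[r|r'|r'']=\rho(r)+t\rho(r')+t^2\rho(r'').$$

For $g\in\{0,1\}^k$ and $r\in\mathbb R^k$, it follows from (2) that

$$K([0|g|0],[0|r|0])=K([g|0|0],[0|0|r]),\tag{11}$$

$$K([g|g|0],[r|0|0])=K([g|0|0],[r|r|0]),\tag{12}$$

$$K([g|g|0],[r|r|0])=K([g|0|0],[r|2r|r]).\tag{13}$$

Indeed, on both sides of these equations, the argument of $p$ is $\rho(g)\rho(r)$ multiplied by $t^2$, $1+t$ and $(1+t)^2$ respectively. Every first argument of $K$ here lies in the cube. Assume (4), and write $P_j(x)=\sum_ax_a^j$ and $P=(P_1,\dots,P_T)$.

1. *Disjoint supports.* The right side of (11) is symmetric in $g$ and in $r$ separately. A symmetric function of degree at most $T$ on the cube is a polynomial of degree at most $T$ in $S_g$ (Minsky and Papert, 1969). Symmetric polynomials in $r$ are polynomials in its power sums. Hence

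$$K([g|0|0],[0|0|r])=\Psi(S_g,P(r)).$$

   Here $\Psi(n,P)$ is a linear combination of monomials $n^d\prod_jP_j^{m_j}$ with $d\le T$ and $\sum_jjm_j=T$.

2. *All supports.* Let $D$ be the unique polynomial, multilinear in $u$, that agrees with $K(u,x)-\Psi(S_u,P(x))$ for $u$ in the cube. By (4) and uniqueness, its coefficients are invariant under relabelling. Each of its monomials involves at most $2T$ nodes.

   By (11), $D$ vanishes when $u$ and $x$ are supported on the $2T$ nodes $b_i$. All coefficients of monomials supported there are thus zero, and invariance gives $D=0$. Therefore

$$K(u,x)=\Psi(S_u,P(x))\qquad\text{for all }u\in\{0,1\}^N,\ x\in\mathbb R^N.$$

3. *Two scaling laws.* Substituting this into (12) and (13) gives

$$\Psi(2n,P)=\Psi(n,2P),\qquad\Psi(2n,2P)=\Psi\big(n,((2+2^j)P_j)_{j\le T}\big)$$

   for $n=0,\dots,k$ and $P=P(r)$. The degree in $n$ is at most $T\le k$, and $P_1,\dots,P_T$ are algebraically independent in $k$ variables. Both equations are therefore identities of polynomials in $n$ and $P$.

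4. *One surviving monomial.* Suppose $n^d\prod_jP_j^{m_j}$ occurs in $\Psi$ with a nonzero coefficient. The first identity gives $d=\sum_jm_j$. The second then gives

$$\prod_j4^{m_j}=\prod_j(2+2^j)^{m_j}.$$

   Since $2+2^j>4$ for $j\ge2$, we have $m_j=0$ for those $j$. Thus $m_1=d=T$ and $\Psi=\beta n^TP_1^T$. By Proposition 1, the layer collapses. ∎
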